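\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\capv}{\operatorname{cap}}

\title{Sharp minimax bounds for homology inference\\ in arbitrary codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
How many random points are needed to find the homology of a $d$-dimensional
manifold of reach $\tau$ in $\R^D$? Let $1/m$ be the least probability that the
sampling distribution may give to a round $d$-sphere of radius $\tau$.
Balakrishnan, Rinaldo, Singh and Wasserman \cite{BRSW} bounded the minimax risk
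from below by hiding one such sphere among many. With its constants restored,
their argument gives
$$R_n=\Omega\big(\min\{1,\ m(1-1/m)^n\}\big).$$
The upper bounds that follow from \cite{NSW,Attali} have the same shape, but
their exponent is smaller by a factor exponential in $d$. We prove that there is
an absolute constant $d_0$ such that, for $d\ge d_0$, every $D>d$, small $\tau$
and all $n$,
$$\tfrac16\min\{1,\ m(1-1/m)^n\}\ \le\ R_n\ \le\ 2\min\{1,\ m(1-1/m)^n\}.$$
The reason is a rigidity theorem: in these dimensions, two manifolds of reach
$\tau$ that coincide outside sets of smaller volume than the sphere have the
same homology. We also determine the sample complexity up to absolute constants
for \emph{all} $d$ and $D$. It is $m\log m$ for the whole homology, and
$m\log m/\sqrt d$ for the groups in degrees $1,\dots,d-1$. The exact rate needs
some restriction on $d$, since we show that it fails for space curves.
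\end{quote}

\section{Introduction}

We observe independent points $\X=\{X_1,\dots,X_n\}$ from a distribution $P$
supported on an unknown manifold $M$, and we want to recover
$\HH(M)=(H_0(M),\dots,H_d(M))$ up to isomorphism. Coefficients are in
$\mathbb Z_2$. If only orientable manifolds are allowed, everything below also
holds over $\mathbb Z$, with the same proofs. The minimax risk and the sample
complexity are
$$R_n=\inf_{\widehat\HH}\ \sup_{P\in\mathcal P}\ P^n\big(\widehat\HH\ne\HH(M)\big),
\qquad n(\epsilon)=\min\{n: R_n\le\epsilon\}.$$
We write $R_n^\circ$ and $n^\circ(\epsilon)$ for the same quantities when only
$H_1,\dots,H_{d-1}$ are wanted.

\medskip\noindent{\bf Manifold Assumptions.}
The model is that of \cite{BRSSW,BRSW}. The support $M\subset[0,1]^D$ is a
smooth compact submanifold without boundary, of dimension $d<D$, and possibly
disconnected. Its reach is at least $\tau$, which means that every point at
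distance less than $\tau$ from $M$ has a unique nearest point on $M$. The class
$\mathcal P$ consists of the distributions on such manifolds whose density is at
least a fixed $a>0$. We write $|E|$ for $d$-dimensional volume and $\omega_d$
for the volume of the unit sphere $S^d$, and we put
$$m=\frac1{a\,\omega_d\,\tau^d}.$$
Recall that $\omega_{d-1}/\omega_d$ lies between two absolute multiples of
$\sqrt d$.

\medskip
The lower bounds in \cite{BRSSW,BRSW} are compared there with the upper bound of
Niyogi, Smale and Weinberger \cite{NSW}, and constants in the exponent are
suppressed. That upper bound requires the sample to be dense in $M$. Attali et
al.\ \cite{Attali} showed that the best possible covering radius for a union of
balls is $(2-\sqrt2)\tau$. A flat ball of this radius has volume less than
$0.6^d\omega_d\tau^d$. The resulting guarantee therefore needs more than
$1.6^d\,m\log m$ points, while the lower bound is $m\log m$. We show that the
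lower bound is the correct one.

\subsection{Upper bounding the minimax risk}

In geometric statements we rescale so that $\tau=1$ and forget the cube. A
\emph{manifold} is then a smooth compact $d$-dimensional submanifold of $\R^D$,
without boundary and of reach at least $1$. Our estimator reports the homology
of any manifold through the sample on which the sample leaves no gap of large
volume. To analyze it we must compare two such manifolds $M$ and $N$.

Say that $x\in M$ and $y\in N$ \emph{agree} if $|x-y|\le1/d$ and the largest
principal angle between $T_xM$ and $T_yN$ is at most $1/d$. Let $A_M\subset M$
and $A_N\subset N$ be the compact sets of points that agree with some point of
the other manifold. The \emph{depth} $\delta(x)$ of $x\in M$ is its intrinsic
distance to $A_M$. Join two points of $M\setminus A_M$ when their Euclidean
distance is at most $10$. The classes of the equivalence relation so generated
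are the \emph{holes} of $M$. Depth and holes in $N$ are defined in the same way.

We will show that holes of small volume cannot conceal a change of homology. The
holes that we must allow can be deeper than the reach, so we cannot simply
project $M$ onto $N$. Instead we replace each $x\in M$ by the Euclidean mean of
a suitable geodesic sphere around $x$, and we prove that this mean can be
projected onto $N$. Building maps from centers of mass is classical
\cite{Karcher}. The work lies in doing so at a scale beyond the reach, with
information on volumes alone.

\subsection{Geometric tools}

We use the following standard facts. For (G1) see \cite[Section 4]{Federer}, for
(G2) see \cite{BLW}, and for the first sentence of (G3) see
\cite[Proposition A.1]{Aamari}.

\begin{itemize}
\item[(G1)] For $x,y\in M$ we have $\dist(y-x,T_xM)\le|y-x|^2/2$. Equivalently,
$M$ misses the open unit ball centered at $x+\nu$ for every unit normal $\nu$ at
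$x$. The nearest point projection $\pi_M$ is smooth at distance $f<1$ from $M$.
Its differential is the orthogonal projection onto the tangent space, followed
by a symmetric map with eigenvalues in $[1/(1+f),1/(1-f)]$.

\item[(G2)] Geodesics have curvature at most $1$, and the tangent space turns
with speed at most $1$ along any unit speed curve. If $|x-y|<2$, the intrinsic
distance from $x$ to $y$ is at most $2\arcsin(|x-y|/2)<\pi$. In particular,
distinct components are at least $2$ apart.

\item[(G3)] Sectional curvatures lie in $[-2,1]$ and the injectivity radius is
at least $\pi$. Given $x\in M$ and $0<s<\pi$, let $u$ be uniform on the unit
sphere of $T_xM$, let $\Phi_s(u)=\exp_x(su)$, and let $J_s(u)$ be the Jacobian
of $\Phi_s$. By the comparison theorems of Rauch and G\"unther, the singular
values of $d\Phi_s$ lie between
$$\sin s\qquad\text{and}\qquad\Lambda(s)=\sinh(\sqrt2\,s)/\sqrt2,$$
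and $J_s/\sin^{d-1}s$ is nondecreasing in $s$. Thus every intrinsic ball of
radius $\pi$, and hence every component, has volume at least $\omega_d$. Note
that $\Lambda(\pi/2)<4$.

\item[(G4)] A Lipschitz map $f:S^{d-1}\to\R^k$ satisfies the Poincar\'e
inequality $\E|f-\E f|^2\le\E\|df\|^2/(d-1)$, where $\|\cdot\|$ is the Frobenius
norm.
\end{itemize}

By (G2), a unit speed geodesic satisfies $|\gamma'(r)-\gamma'(-r)|\le2\sin r$
for $r\le\pi/2$. Integrating, and pairing $u$ with $-u$, gives
\begin{equation}\label{eq:mean}
|\E\Phi_s-x|\le1-\cos s\qquad(s\le\pi/2).
\end{equation}
We need one result from geometric measure theory. Mean curvature means the trace
of the second fundamental form.

\begin{lemma}[Almgren \cite{Almgren}; see also Theorem 1.5 of \cite{Santilli}]
\label{lem:almgren}
Suppose the first variation of a nonzero, compactly supported integral
$k$-varifold in $\R^D$ is given by a mean curvature vector of length at most
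$H$. Then its mass is at least $(k/H)^k\omega_k$.
\end{lemma}

\section{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ such that, if $D>d\ge d_0$ and
$\tau\le\tau_0(a,d,D)$, then for every $n\ge1$
$$\tfrac16\min\{1,\ m(1-1/m)^n\}\ \le\ R_n\ \le\ 2\min\{1,\ m(1-1/m)^n\}.$$
In particular $n(\epsilon)=m\log(m/\epsilon)+O(m)$ as $\tau\to0$, for fixed
$0<\epsilon<1/6$.
\end{theorem}

\begin{theorem}\label{thm:all}
There are absolute constants $c,C>0$ such that, for all $D>d\ge1$,
$0<\epsilon<1/6$ and $\tau\le\tau_0(a,d,D,\epsilon)$,
$$c\,m\log m\le n(\epsilon)\le C\,m\log m,$$
and, if $d\ge2$,
$$c\,\frac{m\log m}{\sqrt d}\le n^\circ(\epsilon)\le C\,\frac{m\log m}{\sqrt d}.$$
\end{theorem}

Both theorems rest on a deterministic statement.

\begin{theorem}\label{thm:rigid}
There are absolute constants $\eta_0\in(0,1)$ and $d_0$ such that the following
holds for any two manifolds $M,N$ of dimension $d\ge d_0$, in any $\R^D$.
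\begin{itemize}
\item[(i)] If every hole of $M$ and of $N$ has volume at most
$\eta_0\omega_{d-1}$, then $H_k(M)\cong H_k(N)$ for $1\le k\le d-1$.
\item[(ii)] If every hole has volume at most $1.8\,\omega_d$, and every
component of each manifold meets the other manifold, then $\HH(M)\cong\HH(N)$.
\end{itemize}
In particular, $\HH(M)\cong\HH(N)$ whenever $|M\setminus N|<\omega_d$ and
$|N\setminus M|<\omega_d$.
\end{theorem}

The constant $\omega_d$ in the last sentence is optimal, since one can add a
distant unit sphere to $M$.

In Sections \ref{sec:holes}--\ref{sec:rigid} we assume that every hole has
volume at most $\eta\omega_{d-1}$, with $d$ large and $\eta$ small. There $o(1)$
denotes a quantity bounded in absolute value by a function of $d$ and $\eta$
alone that tends to $0$ as $d\to\infty$ and $\eta\to0$.

\subsection{The geometry of a hole}\label{sec:holes}

Let $\capv(r)=\omega_{d-1}\int_0^r\sin^{d-1}s\,ds$ be the volume of a cap in
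$S^d$. Define $I$ by $I(\capv(r))=\omega_{d-1}\sin^{d-1}r$ for $r\le\pi/2$, and
$I(v)=\omega_{d-1}$ for $v\ge\omega_d/2$. The next proof passes from a mean
curvature inequality to an isoperimetric one, by the method of
\cite{Almgren,Kleiner}.

\begin{lemma}\label{lem:iso}
In a connected manifold $L$ with $d\ge2$, every measurable set $E$ has perimeter
$\Per(E)\ge I(\min\{|E|,|L|-|E|\})$.
\end{lemma}

\begin{proof}
Put $\Theta(v)=I(\min\{v,|L|-v\})$. Since $|L|\ge\omega_d$, this function is
$C^1$ on $(0,|L|)$. If $\Theta(v)=\omega_{d-1}\sin^{d-1}r$ with $r\le\pi/2$,
then $|\Theta'(v)|=(d-1)\cot r$.

Suppose that $q=\inf\Per(E)/\Theta(|E|)<1$, the infimum being over $0<|E|<|L|$.
The Euclidean isoperimetric inequality holds asymptotically for sets of small
volume \cite{BM}, so the volumes in a minimizing sequence stay away from $0$ and
$|L|$. By compactness and lower semicontinuity, some $E$ attains the infimum.
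It minimizes $\Per(E)-q\Theta(|E|)$, so its reduced boundary is an integral
varifold whose mean curvature in $L$ has length $q|\Theta'(|E|)|\le(d-1)\cot r$.
The part of its Euclidean mean curvature normal to $L$ has length at most $d-1$
by (G2). The total length is therefore at most $(d-1)/\sin r$. Lemma
\ref{lem:almgren} now gives $\Per(E)\ge\Theta(|E|)$, a contradiction.
\end{proof}

Call a component $L$ of $M$ or $N$ \emph{$\alpha$-anchored} if
$|\{x\in L:\delta(x)\le\alpha\}|\ge\omega_d/2$.

\begin{lemma}\label{lem:deep}
Let $L$ be a component of $M$ or $N$.
\begin{itemize}
\item[(a)] If $L$ has a subset of depth $o(1)$ and volume at least
$(1-o(1))^d\omega_{d-1}$, then $L$ is $o(1)$-anchored.
\item[(b)] If $L$ is $o(1)$-anchored, $W$ is a hole and $0\le\sigma\le1$, then
$$|\{x\in W\cap L:\delta(x)\ge\sigma\}|\le(\cos\sigma+o(1))^d\,\omega_{d-1}.$$
\end{itemize}
\end{lemma}

\begin{proof}
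We use the bound $\capv(\pi/2-r)\le2\omega_{d-1}\cos^{d-1}r$.

(a) The subset has volume at least $\capv(\pi/2-r)$ for some $r=o(1)$. By the
coarea formula and Lemma \ref{lem:iso}, the volume $v(s)$ of its intrinsic
$s$-neighborhood satisfies $v'\ge I(v)$ while $v\le\omega_d/2$. Since
$\capv'=I(\capv)$ on $[0,\pi/2]$, we get $v(r)\ge\omega_d/2$.

(b) Let $L$ be $\alpha$-anchored and put $v(s)=|W\cap L\cap\{\delta>s\}|$. The
function $\delta\mathbf 1_W$ is $1$-Lipschitz on $L$. For $s\ge\alpha$ the
complement in $L$ of the set being measured has volume at least $\omega_d/2$, so
$-v'\ge I(v)$. As $v(\alpha)\le\eta\omega_{d-1}$, this gives
$v(\alpha+\eta)\le\omega_d/2$, and then $v(\alpha+\eta+r)\le\capv(\pi/2-r)$. For
$\sigma\le\alpha+\eta$ the claim follows from $|W|\le\omega_{d-1}$.
\end{proof}

The two manifolds separate only quadratically as one enters a hole.

\begin{lemma}\label{lem:collar}
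The map $\pi_N$ is injective on $\{x\in M:\delta(x)\le0.31\}$. At a point $x$ of
this set with $\delta(x)=\sigma$:
\begin{itemize}
\item[(a)] $\dist(x,N)\le\sigma^2+o(1)$;
\item[(b)] the singular values of the differential of $\pi_N|_M$ lie between
$$\frac{\cos(2.04\,\sigma)}{1+\sigma^2}-o(1)\qquad\text{and}\qquad
\frac1{1-\sigma^2}+o(1);$$
\item[(c)] $0.9\,\sigma-o(1)\le\delta(\pi_Nx)\le2\sigma+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma:[0,\sigma]\to M$ be a shortest path from $A_M$ to $x$. Put
$f=\dist(\gamma,N)$, and let $\theta$ be the angle between $T_\gamma M$ and
$T_{\pi_N\gamma}N$. By (G1) and (G2), both start at $O(1/d)$, and almost
everywhere
$$f'\le\sin\theta,\qquad\theta'\le1+\frac1{1-f}.$$
The pair $\bar f(r)=r^2$, $\bar\theta(r)=r+\operatorname{artanh}r$ satisfies the
reverse inequalities. Indeed $(\sin\bar\theta)'\le2\cos(2r)/(1-r^2)\le2$, so
$\sin\bar\theta\le2r$. The right-hand sides of the system are increasing and
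Lipschitz in the relevant range. Gronwall's inequality therefore gives
$f\le r^2+o(1)$ and $\theta\le\bar\theta+o(1)\le2.04\,r+o(1)$. With (G1) this
proves (a) and (b). Projecting $\gamma$ proves the upper bound in (c).

Suppose two points of the set have the same projection $y$. By (a), the chord
between them has length at most $0.2$. By (G1), it makes an angle at most
$\arcsin0.1$ with the tangent space of $M$ at either end. That space makes an
angle at most $0.64$ with $T_yN$. This is impossible, because the chord is
orthogonal to $T_yN$.

For the lower bound in (c), take a path in $N$ of length $\delta(\pi_Nx)+o(1)$
from $\pi_Nx_0$ to $\pi_Nx$, where $x_0\in A_M$. Lift it through the local
diffeomorphism $\pi_N|_M$, starting at $x_0$. At arclength $r$ the lift has
depth at most $r$, so it can be continued while $r<\sigma$. It cannot end before
reaching length $\sigma$, because by injectivity it would end at $x$. By (b),
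the path in $N$ has length at least
$$\int_0^\sigma\frac{\cos(2.04\,r)}{1+r^2}\,dr-o(1)
\ge\int_0^\sigma(1-3.09\,r^2)\,dr-o(1)\ge0.9\,\sigma-o(1).\qedhere$$
\end{proof}

\subsection{Averaging geodesic spheres}

The next proposition is the main step. We find a geodesic sphere in $M$ whose
projection to $N$ has variance less than $1$. The deeper the sphere lies in a
hole, the more the projection can stretch it, but the less volume there is in
$N$ for its image. The second effect compensates for the first.

\begin{proposition}\label{prop:z}
Let $M_1$ be an $\eta$-anchored component of $M$. If $d$ is large and $\eta$ is
small, there are an $o(1)$-anchored component $N_1$ of $N$ and a continuous map
$z:M_1\to\R^D$ such that, for all $x\in M_1$,
$$|z(x)-x|\le0.71\qquad\text{and}\qquad\dist(z(x),N_1)\le0.996.$$
\end{proposition}

\begin{proof}
\emph{Step 1: the map.} Fix $x\in M_1$ and put
$$Y(s)=\frac{\E\log J_s}{d-1}-\log\sin s.$$
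By (G3), $Y$ is nonnegative and nondecreasing. So $Y(s)+\log\sin s$ increases
strictly on $(0,\pi/2]$, from $-\infty$ to a nonnegative value. Let $\ell$ be
its zero. Then $\ell$ depends continuously on $x$, and $\ell>0.8$ because
$\Lambda(0.8)<1$. Define
$$t=\ell-0.3,\qquad z(x)=\E\Phi_t.$$
The map $z$ is continuous, and $|z(x)-x|\le1-\sin0.3<0.71$ by \eqref{eq:mean}.
It suffices to find a suitable $N_1$ for this one $x$. It cannot vary with $x$,
because distinct components of $N$ have disjoint open unit neighborhoods.

\smallskip
\emph{Step 2: the sphere of radius $\ell$ is shallow.} For $r\in\{t,\ell\}$ put
$\sigma_r=\E\,\delta(\Phi_r)$. The function $\delta\circ\Phi_r$ is
$4$-Lipschitz. By (G4) there is a set $\Omega$ of directions, of probability
$1-o(1)$, such that for both values of $r$ the depth is $\sigma_r+o(1)$
throughout the shell
$$Q_r=\{\Phi_s(u):u\in\Omega,\ r\le s\le r+1/d\}.$$
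Write $\E_\Omega$ for expectation conditional on $\Omega$. For the radii in
question $d^{-1}\log J_s$ is bounded by an absolute constant, so conditioning
changes its mean by $o(1)$. For $\ell\le s\le\ell+1/d$ this mean is at least
$-o(1)$. Jensen's inequality gives
\begin{equation}\label{eq:shell}
|Q_\ell|=\omega_{d-1}\,\mathbb P(\Omega)\int_\ell^{\ell+1/d}\E_\Omega J_s\,ds
\ge(1-o(1))^d\omega_{d-1}.
\end{equation}
If $Q_\ell$ meets $A_M$, then $\sigma_\ell=o(1)$. Otherwise $Q_\ell$ lies in a
single hole, and comparing \eqref{eq:shell} with Lemma \ref{lem:deep}(b) again
gives $\sigma_\ell=o(1)$. Hence $\sigma_t\le0.3+o(1)$. Put
$\sigma=\min\{\sigma_t,0.3\}$.

\smallskip
\emph{Step 3: the component $N_1$.} Let $N'$ be any union of components of $N$.
The function $\min\{1,\dist(\Phi_\ell,N')\}$ has variance $o(1)$ by (G4), and at
each point of $\Omega$ it is either $o(1)$ or $1$. So the event
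$\{u\in\Omega,\ \pi_N\Phi_\ell(u)\in N'\}$ has probability $o(1)$ or $1-o(1)$.
Adding components to $N'$ one at a time, we find a single component $N_1$ for
which the probability is $1-o(1)$. Replace $\Omega$ by this event. Estimate
\eqref{eq:shell} remains valid.

For $u\in\Omega$, the arc $\{\Phi_s(u):t\le s\le\ell+1/d\}$ has depth at most
$0.31$, so all of it projects into $N_1$. By Lemma \ref{lem:collar}, the set
$\pi_N(Q_\ell)$ has depth $o(1)$ and volume at least $(1-o(1))^d|Q_\ell|$. By
Lemma \ref{lem:deep}(a), $N_1$ is $o(1)$-anchored.

Suppose that $t\le0.9$. Since $\E|\Phi_t-z(x)|^2\le\E|\Phi_t-x|^2\le t^2$, some
$u\in\Omega$ has $|\Phi_t(u)-z(x)|\le0.9+o(1)$. Also
$\dist(\Phi_t(u),N_1)\le0.09+o(1)$, and we are done. From now on
$0.9<t\le\pi/2-0.3$.

\smallskip
\emph{Step 4: a bound on the determinant.} Let $\Pi$ be the differential of
$\pi_N|_M$ at $\Phi_s(u)$, and let $p_1,\dots,p_d$ be its singular values. We
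claim that for some $s\in[t,t+1/d]$,
\begin{equation}\label{eq:det}
\frac1d\,\E_\Omega\sum_i\log p_i+Y(s)+\log\sin s\le\log\cos(0.9\,\sigma)+o(1).
\end{equation}
The set $\pi_N(Q_t)$ has depth at least $0.9\,\sigma-o(1)$. If it misses $A_N$,
it lies in one hole. Injectivity, the area formula and Lemma \ref{lem:deep}(b)
then give
$$\mathbb P(\Omega)\int_t^{t+1/d}\E_\Omega\Big[J_s\prod_ip_i\Big]\,ds
=\frac{|\pi_N(Q_t)|}{\omega_{d-1}}\le\big(\cos(0.9\,\sigma)+o(1)\big)^d.$$
Choose $s$ at which the integrand is at most its average, and apply Jensen's
inequality. If instead $\pi_N(Q_t)$ meets $A_N$, then $\sigma=o(1)$. In that
case \eqref{eq:det} holds because $p_i\le1+o(1)$ and $Y(s)+\log\sin s\le0$. We
fix $s$ satisfying \eqref{eq:det} and write $S=\sin s$.

\smallskip
\emph{Step 5: from the determinant to the energy.} Extend $d\Phi_s$ to a
$d\times d$ matrix $\Xi$ by adding the unit radial vector as a column. This
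column is orthogonal to the others, and $S\le1\le\Lambda(s)$. So the singular
values $\lambda_i$ of $\Xi$ lie in $[S,\Lambda(s)]$ and have product $J_s$. For
$u\in\Omega$, Lemma \ref{lem:collar}(b) gives $p_-\le p_i\le p_+$, where
$$p_+=\frac1{1-\sigma^2}+o(1),\qquad p_+^2\le1.21,\qquad
2p_+p_-\ge2\cos0.612-o(1)\ge1.6.$$
Since $\Xi\Xi^\top-S^2\,\mathrm{Id}$ is positive semidefinite,
\begin{equation}\label{eq:trace}
\|\Pi\,\Xi\|^2\le S^2\sum_ip_i^2+1.21\sum_i(\lambda_i^2-S^2).
\end{equation}
The logarithmic mean is at least the geometric mean, so
$p_+^2-p_i^2\ge2p_+p_i\log(p_+/p_i)$. Also $\lambda^2$ is a convex function of
$\log\lambda$. These two facts give
$$p_i^2\le p_+^2-1.6\log\frac{p_+}{p_i},\qquad
\lambda_i^2-S^2\le S^2\kappa(s)\log\frac{\lambda_i}S,\qquad
\kappa(s)=\frac{(\Lambda(s)/\sin s)^2-1}{\log(\Lambda(s)/\sin s)}.$$
We have $d^{-1}\E_\Omega\sum_i\log(\lambda_i/S)=Y(s)+o(1)$. Substituting in
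\eqref{eq:trace} and using \eqref{eq:det},
$$\frac1d\,\E_\Omega\|\Pi\,\Xi\|^2\le
S^2(B-1.6\log S)+S^2\big(1.21\,\kappa(s)-1.6\big)Y(s)+o(1),$$
where $B=p_+^2-1.6\log p_++1.6\log\cos(0.9\,\sigma)$. With $w=\sigma^2$,
$$B\le(1-w)^{-2}+1.6\log(1-w)-0.648\,w+o(1).$$
The function of $w$ on the right is convex, equals $1$ at $w=0$, and is less
than $0.999$ at $w=0.09$. Hence $B\le1+o(1)$. Moreover $\kappa\ge2$ and
$Y(s)\le Y(\ell)=-\log\sin\ell$. As $s=t+o(1)$, we obtain
\begin{equation}\label{eq:energy}
\frac1d\,\E_\Omega\|\Pi\,\Xi\|^2\le F(t)+K(t)G(t)+o(1),
\end{equation}
where
\begin{gather*}
F(t)=(1-1.6\log\sin t)\sin^2t,\qquad K(t)=(1.21\,\kappa(t)-1.6)\sin^2t,\\
G(t)=-\log\sin(t+0.3).
\end{gather*}
On $[0.9,\pi/2-0.3]$ these functions are nonnegative, $F$ and $K$ increase, and
$G$ decreases. The following values are rounded up.
\begin{center}\footnotesize
\begin{tabular}{c|cccccccccc}
$t$&0.90&0.95&0.99&1.02&1.05&1.08&1.11&1.15&1.20&$\pi/2-0.3$\\\hline
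$F$&&.8803&.8993&.9121&.9237&.9342&.9437&.9549&.9666&.9794\\
$K$&&1.51&1.72&1.88&2.06&2.25&2.46&2.75&3.17&3.84\\
$G$&.0704&.0524&.0400&.0318&.0246&.0184&.0130&.0074&.0026&
\end{tabular}
\end{center}
On each of the nine intervals, take $F$ and $K$ at the right end and $G$ at the
left end. This shows that $F+KG<0.991$ throughout.

\smallskip
\emph{Step 6: from the energy to the distance.} Fix a Lipschitz function $\chi$
equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$, and put
$$\Psi=\Phi_s+\chi\big(\dist(\Phi_s,N)\big)\,(\pi_N\Phi_s-\Phi_s).$$
This map is defined for all directions and has an absolute Lipschitz constant.
Near $\Omega$ it equals $\pi_N\circ\Phi_s$, so $\|d\Psi\|\le\|\Pi\,\Xi\|$ on
$\Omega$. The complement of $\Omega$ contributes $o(1)$ to
$\E\|d\Psi\|^2/(d-1)$. Let $b=\E_\Omega\Psi$. By (G4), \eqref{eq:energy} and
Lemma \ref{lem:collar}(a),
$$V:=\E_\Omega|\Psi-b|^2\le0.991+o(1),\qquad|b-z(x)|\le0.09+o(1).$$
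Since $\Psi(\Omega)\subset N_1$, we have $f:=\dist(b,N_1)\le\sqrt V<1$. If
$f>0$, let $y=\pi_Nb$ and $c=y+(b-y)/f$. The open unit ball at $c$ misses $N$,
so
$$1\le\E_\Omega|\Psi-c|^2=V+(1-f)^2.$$
Thus $\dist(z(x),N_1)\le1-\sqrt{0.009}+0.09+o(1)<0.996$.
\end{proof}

\subsection{Small holes do not change homology}\label{sec:rigid}

Components on which the manifolds hardly agree need a separate argument. Lytchak
and Nagano \cite{LN} proved an intrinsic sphere theorem for volumes below
$\frac32\omega_d$. The following lemma allows the volumes that we need. Its last
step is close to their argument and to the sphere theorem of Petrunin
\cite{Petrunin}.

\begin{lemma}\label{lem:sphere}
A connected manifold $L$ with $d\ge2$ and $|L|\le\omega_{d-1}/500$ lies in a
ball of radius $1.15$ and is homeomorphic to $S^d$.
\end{lemma}

\begin{proof}
For $x\in L$ let $b(x)=\E\Phi_{\pi/2}$, and fix a unit vector $e$. By (G4) and
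Chebyshev's inequality, $|\langle\Phi_{\pi/2}-b(x),e\rangle|\le8/\sqrt d$ with
probability at least $1/2$. Also $J_s\ge1/2$ for $\pi/2-1/\sqrt d\le s\le\pi/2$.
Hence
$$\big|\{y\in L:|\langle y-b(x),e\rangle|\le9/\sqrt d\}\big|
\ge\frac{\omega_{d-1}}{4\sqrt d}.$$
The values $\langle b(x),e\rangle$ fill an interval, of length $w$ say.
Integrating over this interval gives $w\,\omega_{d-1}/4\le18|L|$, so
$w\le0.144$. Thus $b(L)$ has diameter at most $0.144$. By \eqref{eq:mean}, $L$
lies in a ball of radius $1.15<2/\sqrt3$.

Such a ball has no three points at mutual distances at least $2$. By (G2), $L$
has no three points at mutual intrinsic distances at least $\pi$. So $L$ is
covered by two open intrinsic balls of radius $\pi$, which are open cells by
(G3). A closed manifold covered by two open cells is a sphere \cite{Brown}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Call a component \emph{large} if its intersection with $A_M$ (or $A_N$) has
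volume at least $\omega_d/10$. Let $M_1$ be large. It is $o(1)$-anchored by
Lemma \ref{lem:deep}(a). Our assumption on the holes remains true if $\eta$ is
increased, so Proposition \ref{prop:z} applies with $\eta$ replaced by a larger
quantity that is still $o(1)$. We obtain $N_1$, $z$ and a continuous map
$$g=\pi_N\circ z:M_1\to N_1,\qquad|g(x)-x|<1.71.$$

We show that $g$ has degree $\pm1$. Degrees and linking numbers are taken in the
coefficient ring. Choose $x_0\in M_1$ and $y_0\in N$ that agree. Then
$\dist(y_0,N_1)<2$, so $y_0\in N_1$. Let $\Sigma$ be the boundary of the normal
disc of radius $0.998$ to $N$ at $y_0$. The disc meets $N$ only at its center,
and does so transversally. So $\Sigma$ has linking number $\pm1$ with $N_1$, and
it lies at distance $0.998$ from $N$. The corresponding sphere for $M$ at $x_0$
can be carried to $\Sigma$ by moving each point at most $2/d$. So $\Sigma$ also
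has linking number $\pm1$ with $M_1$, and $\dist(\Sigma,M)>0.99$. The linear
homotopy from the inclusion of $M_1$ to $z$ stays within $0.71$ of $M$. The
linear homotopy from $z$ to $g$ stays within $0.996$ of $N$. Both avoid
$\Sigma$, whence
$$\pm1=\operatorname{lk}(M_1,\Sigma)=\deg g\cdot\operatorname{lk}(N_1,\Sigma).$$

Since $N_1$ is $o(1)$-anchored, the same argument gives a map of degree $\pm1$
from $N_1$ to a component of $M$, which also moves points by less than $1.71$.
That component is within distance less than $2$ of $x_0$, so it is $M_1$. By
Poincar\'e duality, a map of degree $\pm1$ is surjective on homology. Finitely
generated abelian groups that surject onto each other are isomorphic. Hence
$\HH(M_1)\cong\HH(N_1)$.

Carry this out for every large component of either manifold, and call the
resulting pairs \emph{matched}. Each member of a pair lies within $1.71$ of the
other, and the pair contains two points that agree. Distinct components are $2$
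apart, so no component has two partners, and a matched component meets no
component of the other manifold except its partner.

Let $L$ be unmatched, so that it is not large. It meets only one hole. Otherwise
it would contain a point at distance exactly $5$ from one hole, and hence at
least $5$ from all of them. The intrinsic ball of radius $\pi$ at that point
would make $L$ large. Therefore
$|L|\le\eta\omega_{d-1}+\omega_d/10\le\omega_{d-1}/500$. By Lemma
\ref{lem:sphere}, $L$ is a topological sphere of diameter at most $2.3$. It
contributes nothing in degrees $1,\dots,d-1$, which proves (i).

For (ii), take $d_0$ so large that $1.8\,\omega_d\le\eta_0\omega_{d-1}$. Each
unmatched component meets an unmatched component of the other manifold. If it
met two, their union would have diameter less than $10$. The points of this
union outside the agreement set would then lie in a single hole, of volume more
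than $2(\omega_d-\omega_d/10)=1.8\,\omega_d$. So the unmatched spheres of $M$
and $N$ are in bijection, which proves (ii).

The last assertion follows from (ii), because the tangent spaces coincide at
almost every point of $M\cap N$ and every component has volume at least
$\omega_d$.
\end{proof}

\subsection{Bounds on the risk}

Let $v\le\omega_{d-1}$. We say that a manifold $M$ \emph{$v$-fits} the sample if
$\X\subset M$ and the set $E=\{y\in M:\dist(y,\X)>h\}$ has volume at most $v$
inside every Euclidean ball of radius $\rho$. The constants $h$ and $\rho$ are
chosen in the next lemma.

\begin{lemma}\label{lem:fit}
There are $h,\rho>0$, depending only on $d$, such that if $M$ and $N$ both
$v$-fit $\X$, then every hole has volume at most $1.1\,v$.
\end{lemma}

\begin{proof}
Let $h=r^2$ with $r$ small. Implied constants depend only on $d$. For $x\in M$
we have $|M\cap B(x,r)|=(1+O(r))\beta$, where $\beta$ is the volume of a flat
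$d$-ball of radius $r$. We claim that
\begin{equation}\label{eq:empty}
|E\cap B(x,r)|\ge(1-O(r))\beta\qquad\text{for }x\in M\setminus A_M.
\end{equation}
This is clear if no sample point is within $2r$ of $x$. Otherwise let $y$ be
such a point. We may assume $2r\le1/d$. As $x$ and $y$ do not agree, there is a
unit vector $\nu\perp T_yN$ whose projection $\nu'$ to $T_xM$ has length at
least $\sin(1/d)$. Any $w\in M\cap B(x,r)$ outside $E$ is within $r^2$ of $N$,
so $\langle w-y,\nu\rangle=O(r^2)$ by (G1) for $N$. By (G1) for $M$, the vector
$w-y$ is within $O(r^2)$ of $T_xM$. Hence $\langle w-y,\nu'\rangle=O(r^2)$. All
such $w$ thus project into a slab of width $O(r^2)$ in $T_xM$, which proves
\eqref{eq:empty}.

Let $W$ be a hole of $M$ and $x\in W$. If $W\not\subset B(x,\rho-1)$ and $\rho$
is large, then $W\cap B(x,\rho-1)$ has at least $\rho/30$ points at mutual
distances more than $1$. By \eqref{eq:empty},
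$|E\cap B(x,\rho)|\ge\rho\beta/60$. Choosing $\rho>60\,\omega_{d-1}/\beta$
excludes this. Now integrate \eqref{eq:empty} over $W$ and use Fubini's theorem:
$$(1-O(r))\beta\,|W|\le(1+O(r))\beta\,|E\cap B(x,\rho)|\le(1+O(r))\beta\,v.$$
This gives the result for small $r$. The same argument applies to $N$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:all}]
\emph{Upper bounds.} After rescaling to $\tau=1$, the density is at least
$1/(m\omega_d)$. So $|M|\le m\omega_d$ and $M$ has at most $m$ components. Below
$C'$ denotes constants that depend only on $d$ and $D$, and $m$ is large.

Partition $M$ into the Voronoi cells of a maximal $h/2$-separated set. There are
at most $C'm$ cells, each has diameter at most $h$, and at most $C'$ of them
come within $2\rho$ of any given cell. A cell that meets $E$ contains no sample
point. So if $M$ fails to $v$-fit $\X$, there is a family of empty cells, all
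within $2\rho$ of one of them, with total volume more than $v$. There are at
most $C'm$ such families to consider, so
\begin{equation}\label{eq:prob}
P^n(M\text{ does not $v$-fit }\X)\le C'm\Big(1-\frac v{m\omega_d}\Big)^n.
\end{equation}

Let $d\ge d_0$ and $v=1.5\,\omega_d$. Define $\widehat\HH$ as the homology of
any manifold that $v$-fits $\X$ and has a sample point in every component, with
a fixed default value if there is none. By Lemma \ref{lem:fit} and Theorem
\ref{thm:rigid}(ii), the choice of manifold does not matter. (The samples that
admit a manifold of given homology form an analytic set, so $\widehat\HH$ is
universally measurable.) The estimator is correct whenever $M$ itself qualifies.
Each component is missed with probability at most $(1-1/m)^n$, so
$$R_n\le m(1-1/m)^n+C'm(1-1.5/m)^n.$$
Call the first term $\mu$. Since $1-1.5/m\le(1-1/m)^{3/2}$, the second term is
at most $C'\mu^{3/2}m^{-1/2}$. This is at most $\mu$ when $\mu\le1$ and $m$ is
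large, which proves the upper bound in Theorem \ref{thm:main}.

For the degrees $1,\dots,d-1$, take $v=\eta_0\omega_{d-1}/1.1$ and drop the
condition on components. Theorem \ref{thm:rigid}(i) and \eqref{eq:prob} give
$R_n^\circ\le C'm\exp(-c\sqrt d\,n/m)$, with $c$ absolute. This proves the upper
bounds in Theorem \ref{thm:all} for $d\ge d_0$.

For $d<d_0$ we use \cite[Proposition 3.1]{NSW}, by which a $\tau/4$-dense sample
determines the homotopy type. A union bound over a net gives
$R_n^\circ\le R_n\le C'm\exp(-c_dn/m)$, where $c_d>0$ depends only on $d$. Only
finitely many $d$ are involved, so the constant $C$ in Theorem \ref{thm:all} is
absolute.

\smallskip
\emph{Lower bounds.} This is the argument of \cite{BRSW}, in finite sample form.
Let $\Gamma\subset\R^{d+1}$ be either a sphere of radius $\tau$ or, for $d\ge2$,
the set of points at distance $\tau$ from a circle of radius $2\tau$. Both have
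reach $\tau$. The second is $S^1\times S^{d-1}$, and has volume
$4\pi\omega_{d-1}\tau^d$. Put $p=a|\Gamma|$. Let $k$ be the largest integer with
$k\le1/p-1$ and $\zeta:=k(1-p)^n\le1$. For small $\tau$ we have $p\le1/4$, and
since $D>d$ the cube holds $k+1$ copies of $\Gamma$ at mutual distances at least
$2\tau$.

Let $P_0$ have density $a$ on the first $k$ copies, with its remaining mass
spread uniformly on the last. Let $P_i$ be $P_0$ conditioned to avoid copy $i$,
for $1\le i\le k$. All these distributions are in $\mathcal P$. Removing a copy
changes $H_0$, and for the second choice of $\Gamma$ it also changes $H_1$.

Let $Z$ count the empty copies among the first $k$. The likelihood ratio of
$k^{-1}\sum_iP_i^n$ to $P_0^n$ is $Z/\zeta$. Under $P_0^n$ we have $\E Z=\zeta$
and $\E Z^2\le\zeta+\zeta^2$. The two error probabilities of any test therefore
sum to at least
$$\E\min\{1,Z/\zeta\}=P_0^n(Z\ge1)\ge\frac\zeta{1+\zeta}.$$
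By the choice of $k$, either $\zeta\ge1/2$ or $k\ge1/p-2\ge1/(2p)$. So the risk
is at least $\frac16\min\{1,p^{-1}(1-p)^n\}$. For the sphere $p=1/m$. For
$S^1\times S^{d-1}$, $p$ lies between two absolute multiples of $\sqrt d/m$.
This gives all the lower bounds.
\end{proof}

\subsection{An exception for curves}

\begin{proposition}\label{prop:curves}
If $d=1$, $D\ge3$ and $\tau$ is small, then
$\liminf_{n\to\infty}R_n^{1/n}>1-1/m$.
\end{proposition}

\begin{proof}
For small $\alpha>0$ put $r=1-\alpha$ and $\rho=1+\alpha^{3/2}$. Define $\theta$
by $\rho(1-\cos\theta)=r$, so that $\theta=\pi/2-\alpha+o(\alpha)$. Let
$(x(t),w(t))$ be the odd, unit speed plane curve that rises along the line
$x=-r$, turns right through $\theta$ on a circle of radius $\rho$ to reach the
origin, turns back through $\theta$ on another such circle, and rises along
$x=r$. Fix a smooth $\phi\ge0$ equal to $1$ on $[-1/2,1/2]$ and supported in
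$[-1,1]$. With $y=r+2\alpha\phi$, consider the two strands
$$\gamma=(x,y,w),\qquad\gamma^*=(-x,-y,w).$$

Their curvature is at most $\rho^{-1}+O(\alpha^2)<1$. Any two velocity vectors
of one strand have inner product at least $\cos\theta-O(\alpha^2)>0$, so no
chord of a strand is normal to it. The strands are also more than $2$ apart.
Indeed, if $|t|,|t'|\le1/2$, the second coordinates of $\gamma(t)$ and
$\gamma^*(t')$ differ by $2+2\alpha$. Otherwise they differ by at least $2r$,
and one of the other coordinates differs by at least $0.1$: the first if
$tt'\ge0$, and the third if $tt'<0$. These strict inequalities survive a slight
mollification, so we may take the strands to be smooth.

The isometry $(x,y,w)\mapsto(-y,x,-w)$ permutes the four vertical ends, and
carries the strands to two strands that join these ends in the other
top-to-bottom pairing. Close up both configurations with the same two long arcs,
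of small curvature and well separated, chosen so that $\gamma$ and $\gamma^*$
close up separately. We get closed curves $M$ and $N$, with two components and
one component respectively. Their curvature is at most $1$, and every chord
normal at both ends has length at least $2$. So their reach is at least $1$
\cite[Theorem 3.4]{Aamari}. They coincide outside parts of equal length
$$l=4\rho\theta+O(\alpha^2)=2\pi-4\alpha+o(\alpha)<2\pi.$$
Scale by $\tau$. Give these parts density $a$, and spread the remaining mass
uniformly on the common part. Le Cam's two point bound gives
$2R_n\ge(1-al\tau)^n$, and $al\tau<1/m$.
\end{proof}

\section{Discussion}

In all large dimensions and every codimension, the construction of \cite{BRSW}
is the hardest instance of noiseless homology inference, up to an absolute
factor in the risk. An estimator does not need a dense sample. It needs to see
each component once, and at that sample size the rest of the homology is already
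determined. The maps in the proof of Theorem \ref{thm:rigid} induce
isomorphisms, so the same estimator also recovers the cohomology ring.

The results have limits. We have not computed $d_0$, and the value given by the
proof is very large. For $2\le d<d_0$ we determine the sample complexity only up
to an absolute constant, and we do not know whether Theorem \ref{thm:main} holds
there in every codimension. The threshold $\tau_0$ depends on $D$, although
$d_0$ and the constants in the rates do not. The estimator searches over
manifolds, and we do not give an efficient algorithm for it. Finally, we obtain
maps of degree one in both directions but do not show that they are homotopy
inverses. It would be interesting to know whether the homotopy type can be
recovered at exactly the same rate.

\end{document}
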